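# Graphic Lasso: Oracle Accuracy for the Core Networks from One or a Few Samples per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ Gaussian samples from each of $K$ layers. The $p\times p$ precision matrices have bounded spectra and lie in an unknown affine space of dimension $r$. Their unknown loadings are bounded and have variance of order $\lambda$ in every direction. We show that $n$ can stay bounded while the affine space is estimated at the same rate as with known loadings.

If $n\lambda\gtrsim r$, which allows $n=1$, and $K\gtrsim rp^2\log^3p$, a polynomial-time estimator has squared error $O(rp^2/(nK))$.

Suppose instead that $r$ is fixed, $\lambda$ is bounded below, the layers share an unknown support of size $s$, and $nK\gtrsim s\log p$. Then an exhaustive search has squared error $O(s\log(ep^2/s)/(nK))$, provided that $\lambda$ is large or $r<n(n+3)/2$. This last threshold is exact: when it fails and $\lambda$ is small, no estimator has squared error $O(1/K)$.

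Both rates are minimax optimal when $p$ is large, $r\lambda\lesssim p$, $s\ge2p$ and $K\ge 2r$.

## 1 Discussion about the Target

Consider $K$ independent layers on $p\ge 2$ variables. Layer $k$ supplies a matrix $X^k\in\mathbb R^{p\times n}$ with independent $N(0,(\Omega^k)^{-1})$ columns. The multi-layer model of Hu [1] is

$$\Omega^k=\Theta_0+\sum_{l=1}^r u_{lk}\Theta_l,\qquad k=1,\dots,K.\tag{1}$$

The error bound per layer in [1] does not improve with $K$, and a comment on that note asks whether it can. Each new layer brings $r$ new loadings, so we study the shared part of the model. This is the affine space $\mathcal A=\Theta_0+V$, where $V=\operatorname{span}(\Theta_1,\dots,\Theta_r)$.

Let $\mathbb S^p$ be the space of symmetric matrices. We write $|\cdot|$ for the Euclidean norm of vectors and data matrices, $\|\cdot\|$ for the Frobenius (Hilbert–Schmidt) norm, and $\Pi$ for orthogonal projections.

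Let $G$ be a probability measure on $\mathcal A$ with mean $\Theta_0$. Write $\Omega=\Theta_0+\sum_lu_l\Theta_l$ with orthonormal $\Theta_1,\dots,\Theta_r$. For $\tau>1$, $\kappa\ge1$ and $\lambda>0$, call $G$ *admissible* if, on its support,

- **(A1)** the eigenvalues of $\Omega$ lie in $[1/\tau,\tau]$;
- **(A2)** $\lambda I\preceq\int uu^T\,dG\preceq\kappa\lambda I$ and $|u|^2\le\kappa r\lambda$.

Call $G$ *$s$-sparse*, where $p\le s\le p^2$, if all matrices in its support vanish outside one set of at most $s$ entries. The constraints of [1] give $s\le b_0+rb$.

The loadings in (1) are deterministic. We assume that the empirical measure $G$ of $\Omega^1,\dots,\Omega^K$ is admissible. Estimators may use $r,\lambda,\tau,\kappa$ and $s$. The loss of an $r$-dimensional affine space $\mathcal A'=\Theta_0'+V'$ is

$$\rho^2(G,\mathcal A')=\int\operatorname{dist}^2(\Omega,\mathcal A')\,dG\ \ge\ \operatorname{dist}^2(\Theta_0,\mathcal A')+\frac\lambda2\|\Pi_V-\Pi_{V'}\|^2.\tag{2}$$

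We treat two cases.

1. **Known ambient space.** The layers lie in a known space of dimension $d$, for example $\mathbb S^p$. If $n\lambda\gtrsim r$ and $K\gtrsim rd\log^3(ed)$, then $\rho^2\lesssim rd/(nK)$ is attained in polynomial time. The constants do not depend on $r$ (Theorem 3.1).

2. **Unknown sparse support.** Let $r$ be fixed, $\lambda$ bounded below, and $nK\gtrsim s\log p$. If $\lambda$ is large or $r<n(n+3)/2$, then $\rho^2\lesssim s\log(ep^2/s)/(nK)$ is attained (Theorem 5.1).

Section 6 gives the lower bounds. We first check that the likelihood estimator cannot achieve these rates.

**Proposition 1.** *Fix any $n$ and any even $p$, and let $r=1$. Let $\Omega^k=\operatorname{diag}((v_k+a)I_{p/2},(v_k-a)I_{p/2})$, where $v_k$ alternates between two values larger than $a>0$. Let $\hat{\mathcal A}$ be the line fitted by the program of [1], with $b_0,b\ge p$. Then $\rho(G,\hat{\mathcal A})$ is bounded away from zero with probability tending to one as $K\to\infty$.*

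*Proof.* Let $S$ be the sample covariance of a layer. For a line $\mathcal A'$, let $q(\mathcal A')$ be the minimum of $\operatorname{tr}(S\Omega)-\log\det\Omega$ over positive definite $\Omega\in\mathcal A'$. The program minimizes the average of $q$ over the layers. Near $\mathcal A$, the function $q$ is continuous and has the integrable envelope $C(1+\operatorname{tr}S+|\log\operatorname{tr}S|)$. So the average converges uniformly there to a continuous limit.

Let $S_1,S_2$ be the mean diagonal entries of the two blocks of $S$. Moving the line by changing $a$ gives

$$\partial_aq=\tfrac p2\{S_1-S_2+\omega(S_1+S_2)\},\qquad\omega(y)=\big(\sqrt{1+a^2y^2}-1\big)/a.$$

This vanishes when $S_1,S_2$ are replaced by their means. Since $\omega$ is strictly convex, $\mathbb E\,\partial_aq>0$ in every layer. Hence some feasible line has a limiting objective smaller, by a fixed margin, than that of every line in a neighborhood of $\mathcal A$. Now use (2). $\square$

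**Remark 1.** The closest earlier work is by Soloveychik and Wiesel [2], who study (1) without intercept or sparsity. Their nuclear-norm estimator has squared error of order $r(1+p^2/K)/n$ per layer. Their proof needs $n\ge p$, a condition they expect can be relaxed, and their bound does not vanish as $K$ grows. The joint estimation theory of Guo et al. [3] also needs a growing sample size in each layer.

**Remark 2.** Sharp subspace rates are known for multi-task mean and regression problems [4, 5, 6]. Those methods use a statistic for each task whose mean lies in the target subspace, or in a linear image of it. Here $X^kX^{kT}$ has mean $n(\Omega^k)^{-1}$, and these inverses need not lie in a space of low dimension. Proposition 1 is an instance of the Neyman–Scott phenomenon [7]; see [8] for another instance in subspace estimation.

## 2 A correction for the loadings

Let $P_\Omega$ be the law of one layer, and let $P_G=\int P_\Omega\,dG$. We use throughout that the $L^q$ norms of a Gaussian polynomial of bounded degree are comparable, with constants free of the dimension.

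**Lemma 1.** *Let $f:\mathbb R^{p\times n}\to\mathbb R^{p\times n}$ be locally Lipschitz, with $f$ and $\nabla f$ of polynomial growth. Suppose $f(X)\perp V'X$ for every $X$, and put*

$$\phi_f=\operatorname{div}f-\langle\Theta_0'X,f\rangle .$$

*If $\Omega$ satisfies (A1) and $\Omega-\Delta\in\mathcal A'$, then under $P_\Omega$,*

$$\mathbb E\phi_f=\mathbb E\langle\Delta X,f\rangle,\qquad\mathbb E\phi_f^2\le2\,\mathbb E\{\tau|f|^2+\|\nabla f\|^2+\langle\Delta X,f\rangle^2\}.$$

*Proof.* Orthogonality gives $\phi_f=\langle\Delta X,f\rangle-\{\langle\Omega X,f\rangle-\operatorname{div}f\}$. By Gaussian integration by parts, the term in braces has mean zero and second moment $\mathbb E\langle f,\Omega f\rangle+\mathbb E\operatorname{tr}(\nabla f)^2$. $\square$

Thus $\phi_f$ has mean zero on all of $\mathcal A'$, whatever the loadings. This is a Stein form of the conditional scores of [9, 10]. The work lies in finding fields $f$ that detect every departure from $\mathcal A'$, with bounds free of $p$.

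A strong signal helps. For a unit vector $x$, admissibility gives $\lambda\sum_l|\Theta_lx|^2\le\int|(\Omega-\Theta_0)x|^2dG\le\tau^2$. Since $\operatorname{tr}\sum_l\Theta_l^2=r$, it follows that

$$\Big\|\sum_{l=1}^r\Theta_l^2\Big\|^2\le r\tau^2/\lambda.\tag{3}$$

**Lemma 2.** *There is $\epsilon_0=\epsilon_0(\tau)\le1$ with the following property. Let $\Theta_1',\dots,\Theta_r'$ span $V'$, with Gram matrix $\succeq I$ and $\|\sum_l\Theta_l'^2\|\le\epsilon_0$. Let $x\sim N(0,\Omega^{-1})$, where $\Omega$ satisfies (A1). Put $M=[\Theta_1'x,\dots,\Theta_r'x]$, and let $\Pi^\perp$ project onto the complement of its range. For each $\Delta\in\mathbb S^p$, with probability at least $1/24$,*

$$M^TM\succeq I/(2\tau)\quad\text{and}\quad|\Pi^\perp\Delta x|^2\ge\operatorname{dist}^2(\Delta,V')/(4\tau).$$

*Proof.* Subtract an element of $V'$ from $\Delta$ so that $\mathbb EM^T\Delta x=0$. We have $\mathbb EM^TM\succeq I/\tau$. The bound $\operatorname{Var}(x^TAx)\le2\tau^2\|A\|^2$ gives

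$$\mathbb E\|M^TM-\mathbb EM^TM\|^2\le2\tau^2\epsilon_0^2,\qquad\mathbb E|M^T\Delta x|^2\le2\tau^2\epsilon_0\|\Delta\|^2.$$

So for small $\epsilon_0$, outside an event of probability $1/24$, we have $M^TM\succeq I/(2\tau)$ and $|M^T\Delta x|^2\le\|\Delta\|^2/(8\tau^2)$. The projection of $\Delta x$ on the range of $M$ then has squared length at most $\|\Delta\|^2/(4\tau)$. By the Paley–Zygmund inequality, $|\Delta x|^2\ge\|\Delta\|^2/(2\tau)$ with probability at least $1/12$. $\square$

## 3 An algorithm for one sample per layer

Suppose the layers lie in a known linear space $\mathcal L\subset\mathbb S^p$ of dimension $d$. Stacking the columns of $X^k$ replaces $\Omega^k$ by $I_n\otimes\Omega^k$. This preserves $\tau,\kappa,r,d$ and multiplies $\lambda$ and $\rho^2$ by $n$. So we describe and analyze the algorithm for $n=1$, with observations $x_k$. Put the layers in uniformly random order.

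**Step 1.** On the first $K_1=\lfloor K/2\rfloor$ layers, minimize

$$\sum_k\{x_k^T\Omega_kx_k-\log\det\Omega_k\}+\gamma\big\|[\operatorname{vec}\Omega_1,\dots,\operatorname{vec}\Omega_{K_1}]\big\|_*$$

over $\Omega_k\in\mathcal L$ with eigenvalues in $[1/(2\tau),2\tau]$. Here $\|\cdot\|_*$ is the nuclear norm and $\gamma=C\sqrt K$. Let $\mathcal A^0=\Theta_0^0+V^0$ be the least-squares $r$-dimensional affine fit to the solution, with $\Theta_0^0$ its mean. Choose an orthonormal basis $\Theta_1^0,\dots,\Theta_r^0$ of $V^0$.

**Step 2.** Let $\mathcal H$ be the space of linear maps $\mathbf D=(D_0,\dots,D_r)$ from $\mathbb R^{r+1}$ to $\mathcal L\cap(V^0)^\perp$. Each $\mathbf D$ defines an affine space $\mathcal A'$ by

$$\Theta_0'=\Theta_0^0+D_0,\qquad\Theta_l'=\Theta_l^0+D_l/\sqrt\lambda.$$

Given a new observation $x$, form $M$ and $\Pi^\perp$ as in Lemma 2, and set

$$\chi=\min\{1,(2\sqrt{2\tau}\,\sigma_{\min}(M)-1)_+\},\qquad g=(M^TM)^{-1}\{(\operatorname{tr}\Theta_l')_{l=1}^r-M^T\Theta_0'x\},\qquad\hat z=(1,g/\sqrt\lambda).$$

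For $\mathbf H\in\mathcal H$, let $f_{\mathbf H}=\chi\,\Pi^\perp(\mathbf H\hat z)x$, taken as zero where $\chi=0$. Define $\mathbf J\in\mathcal H$ by $\langle\mathbf J,\mathbf H\rangle=\phi_{f_{\mathbf H}}(x)$.

Start at $\mathbf D=0$. For each of the next $N=\lfloor K/4\rfloor$ layers, replace $\mathbf D$ by the projection of $\mathbf D+\eta_t\mathbf J$ onto the ball $\|\mathbf D\|^2\le C_1r$. The step sizes $\eta_t$ are given in the proof. Output the last affine space.

**Theorem 3.1.** *For $\alpha\in(0,1)$ there are constants $C_0,C$, depending only on $\tau,\kappa,\alpha$, with the following property. Suppose $G$ is admissible and supported in $\mathcal L$, and*

$$n\lambda\ge C_0r,\qquad K\ge C_0rd\log^3(ed).$$

*Then, with probability at least $1-\alpha$,*

$$\rho^2(G,\hat{\mathcal A})\le C\,\frac{rd}{nK}.$$

*The algorithm uses a number of arithmetic operations polynomial in $n,p,K$.*

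*Proof.* **(i) The random order.** Put $z_k^\circ=(1,u_k/\sqrt\lambda)$. The average of $z_k^\circ z_k^{\circ T}$ lies between $I$ and $\kappa I$, and $|z_k^\circ|^2\le Cr$. Call a set of layers *balanced* if the average over that set is $\succeq I/2$.

By the matrix Chernoff bound for sampling without replacement [11, Theorem 2.2], a uniformly random set of a given size at least $K/4$ is unbalanced with probability at most $(r+1)e^{-cK/r}$. So, with probability at least $1-\alpha/3$, the set used in Step 1 is balanced, and so is the set of unused layers before every update. On each of these sets the average is also $\preceq4\kappa I$.

**(ii) The starting point.** Let $Z$ have columns $Z_k=\Pi_{\mathcal L}(x_kx_k^T-(\Omega^k)^{-1})$. Their covariances are $\preceq2\tau^2I$, and $\mathbb E\max_k\|Z_k\|^2\le Cd\log^2(eK)$. For independent positive semidefinite $d\times d$ matrices $A_k$, [12, Theorem 5.1] gives

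$$\mathbb E\Big\|\sum A_k\Big\|_{\rm op}\le2\Big\|\sum\mathbb EA_k\Big\|_{\rm op}+C\log(ed)\,\mathbb E\max_k\|A_k\|_{\rm op}.$$

Hence $\mathbb E\|Z\|_{\rm op}^2\le CK$. We choose $\gamma$ so that $\|Z\|_{\rm op}\le\gamma$ with probability at least $1-\alpha/3$.

Let $R$ be the stacked error in Step 1. Let $R_2$ be its part orthogonal to both the row space and the column space of the stacked truth. Then $R_1=R-R_2$ has rank at most $2(r+1)$. Strong convexity of $-\log\det$ on the feasible set gives

$$\|R\|^2/(8\tau^2)\le\gamma\|R\|_*+\gamma(\|R_1\|_*-\|R_2\|_*)\le2\gamma\sqrt{2(r+1)}\,\|R\|.$$

Thus $\|R\|^2\le CrK$. This remains true if the convex program is solved only to additive accuracy $K$.

By the least-squares property, the first $K_1$ true layers have mean squared distance at most $Cr$ from $\mathcal A^0$. Also $\|\Theta_0^0-\Theta_0\|\le C\sqrt\lambda$. By balance, the map

$$\mathbf N=\Pi_{V^0}^\perp(\Theta_0-\Theta_0^0,\sqrt\lambda\Theta_1,\dots,\sqrt\lambda\Theta_r)$$

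satisfies $\|\mathbf N\|^2\le Cr$.

Put $v_k=(\langle\Theta_l^0,\Omega^k-\Theta_0^0\rangle)_{l=1}^r$ and $z_k=(1,v_k/\sqrt\lambda)$. Since $r/\lambda$ is small, $z_k=Az_k^\circ$ for a matrix $A$ with $\|A\|_{\rm op},\|A^{-1}\|_{\rm op}\le C$. The true space corresponds to $\mathbf D^*=\mathbf NA^{-1}$. We choose $C_1$ so that $\|\mathbf D^*\|^2\le C_1r$.

**(iii) One update.** Fix $\mathbf D$ in the ball and put $\boldsymbol\Delta=\mathbf D^*-\mathbf D$. For a layer $\Omega$ with coordinates $v$ and $z$,

$$\Omega=\Theta_0'+\sum_lv_l\Theta_l'+\Delta,\qquad\Delta=\boldsymbol\Delta z,\qquad e:=\|\Delta\|\le Cr.$$

For large $C_0$, the Gram matrix of $\Theta_1',\dots,\Theta_r'$ lies between $I$ and $2I$. Since $\Delta\perp V^0$, this gives $\operatorname{dist}^2(\Delta,V')\ge e^2/2$.

The $\Theta_l'$ differ from a basis of $V$, also with Gram matrix $\preceq2I$, by matrices of total squared norm at most $Cr/\lambda$. By (3) and $(A+B)^2\preceq2A^2+2B^2$, we get $\|\sum_l\Theta_l'^2\|\le C\sqrt{r/\lambda}\le\epsilon_0$. So Lemma 2 applies, and $\chi$ is $C$-Lipschitz.

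In the rest of this step, all quantities are restricted to $\{\chi>0\}$, where $\|M^+\|_{\rm op}\le C$ for the pseudoinverse $M^+$. Let $\xi_l=x^T\Omega\Theta_l'x-\operatorname{tr}\Theta_l'$. These variables are centered, and $\mathbb E|\xi|^2\le Cr$. Direct substitution gives

$$g-v=-(M^TM)^{-1}\xi+M^+\Delta x.$$

Put $\hat\Omega=\Theta_0'+\sum_lg_l\Theta_l'$. It follows that $|g-v|$, $\|\hat\Omega-\Omega\|$ and $|(\hat\Omega-\Omega)x|$ have $L^q$ norms at most $C_q(\sqrt r+e)$. In particular, $|\hat z|$ has $L^q$ norm at most $C_q\sqrt r$.

*The mean.* Write $\boldsymbol\Delta\hat z=\Delta+\boldsymbol\Delta(\hat z-z)$. Lemmas 1 and 2 and Hölder's inequality give

$$\mathbb E\langle\mathbf J,\boldsymbol\Delta\rangle=\mathbb E\chi\langle\Pi^\perp\Delta x,(\boldsymbol\Delta\hat z)x\rangle\ge ce^2-C\|\boldsymbol\Delta\|\,e(\sqrt r+e)/\sqrt\lambda.$$

Over a balanced set of unused layers, $e^2$ has average of order $\|\boldsymbol\Delta\|^2$, which is at most $Cr$. So the average of the last display is at least

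$$(c-C\sqrt{r/\lambda})\|\boldsymbol\Delta\|^2\ge c_1\|\boldsymbol\Delta\|^2.\tag{4}$$

*The second moment.* Differentiating $M^T\hat\Omega x=(\operatorname{tr}\Theta_l')_l$ gives

$$\|\nabla g\|^2\le C\sum_l\{|\Theta_l'\hat\Omega x|^2+|\hat\Omega\Theta_l'x|^2\}.$$

Write $\hat\Omega=\Omega+(\hat\Omega-\Omega)$. The right side then has $L^2$ norm at most $Cr(r+e^2)$. Hence $\|\nabla\hat z\|^2$ has $L^2$ norm at most $Cr(1+e^2)$.

Let $H=\mathbf H\hat z$, and let $M(y)=[\Theta_l'y]_l$. The derivative of $f_{\mathbf H}$ in direction $y$ is

$$\langle\nabla\chi,y\rangle\Pi^\perp Hx+\chi\big\{\Pi^\perp Hy+\Pi^\perp(\mathbf H\nabla\hat z[y])x-\Pi^\perp M(y)M^+Hx-M^{+T}M(y)^T\Pi^\perp Hx\big\}.$$

The maps $y\mapsto M(y)a$ and $y\mapsto M(y)^Tb$ have Hilbert–Schmidt norms at most $\sqrt2|a|$ and $|b|$.

Let $(B_i)$ be an orthonormal basis of $\mathcal L\cap(V^0)^\perp$. Sum over the basis of $\mathcal H$ whose elements have one column equal to some $B_i$ and the others zero. This gives

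$$\sum_{\mathbf H}\{|f_{\mathbf H}|^2+\|\nabla f_{\mathbf H}\|^2+\langle\Delta x,f_{\mathbf H}\rangle^2\}\le C\Big(d+\sum_i|B_ix|^2\Big)\big\{(1+|\Delta x|^2)|\hat z|^2+\|\nabla\hat z\|^2\big\}.$$

By Lemma 1, $\mathbb E\|\mathbf J\|^2\le Crd(1+e^2)$. Its average over the unused layers is at most

$$C_2rd(1+\|\boldsymbol\Delta\|^2).\tag{5}$$

**(iv) The recursion.** Let $a_t$ be the expectation of $\|\boldsymbol\Delta\|^2$ after $t$ updates, restricted to the event that the conclusions of (i) and (ii) have held so far. Given the past, the next layer is uniform among the unused ones, and its observation is fresh. Projection onto the ball cannot increase the distance to $\mathbf D^*$.

Put $t_0=2+2C_2rd/c_1^2$. For $\eta_t\le2/(c_1t_0)$, the bounds (4) and (5) give

$$a_{t+1}\le(1-c_1\eta_t)a_t+C_2\eta_t^2rd.$$

Use $\eta_t=2/(c_1t_0)$ for the first half of the updates. Since $a_0\le C_1r$ and $N\ge t_0\log(er)$, this brings $a_t$ below a constant. Then restart the index and use $\eta_t=2/\{c_1(t+t_0)\}$. Induction gives $a_t\le Ct_0/(t+t_0)$, so the final value is at most $Crd/K$.

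Finally, $\rho^2\le K^{-1}\sum_k\|\boldsymbol\Delta z_k\|^2\le C\|\boldsymbol\Delta\|^2$, and Markov's inequality proves the bound. The computation consists of one convex program, followed by explicit matrix operations. $\square$

**Remark 3.** Step 1 is the program of [2] with an eigenvalue constraint, and its analysis is the usual one for nuclear norms [13]. The estimate $g$ is score matching [14]. Step 2 removes the error $r/n$ that Step 1 leaves. Admissible models exist with $r\lambda$ of order $p$, as in the proof of Theorem 6.1. So one sample per layer covers ranks up to order $\sqrt p$.

## 4 Discussion about Separation

When $\lambda$ is small, Lemma 2 is unavailable, and $V'X$ may contain $\Delta X$ although $\Delta\notin V'$. This section gives the replacement.

Let $U$ be a space of symmetric operators on a Euclidean space $F$. Call $U$ *$m$-separated* if $w\mapsto wZ$ is injective on $U$ for some $Z\in F^m$. It is then injective for almost every $Z$. We use a standard fact about any finite-dimensional space $U$ of linear maps (see [15]).

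**(F)** If $x$ maximizes $\dim Ux$, then every $w\in U$ with $wx=0$ has range inside $Ux$.

Indeed, if $wy\notin Ux$, then $\dim U(x+ty)>\dim Ux$ for small $t\ne0$.

**Lemma 3.** *If $U$ is not $m$-separated, then $Z^TUZ=\mathbb S^{m+1}$ for almost every $Z\in F^{m+1}$. In particular, $\dim U\ge\binom{m+2}2$.*

*Proof.* Some nonzero $w\in U$ kills the first $m$ columns of $Z$, and $z^Twz\ne0$ for almost every last column $z$. So $e_{m+1}e_{m+1}^T\in Z^TUZ$ for almost every $Z$. Apply this to $ZA$, for $A$ in a countable dense set of invertible matrices. Then $Z^TUZ$ contains all the matrices $A^{-T}e_{m+1}e_{m+1}^TA^{-1}$, and these span $\mathbb S^{m+1}$. $\square$

**Lemma 4.** *Let $n\ge2$ and $\dim U<n(n+3)/2$. For almost every $x\in F$, the following holds. If $D$ is symmetric and $D[x,Y]\in U[x,Y]$ for almost every $Y\in F^{n-1}$, then $D\in U$.*

*Proof.* Take $x$ maximizing $\dim Ux$, with $x^TUx\ne\{0\}$ unless $U=0$. Almost every $x$ qualifies. Suppose $D\notin U$.

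The space $U_1=\{w\in U+\mathbb RD:wx=0\}$ is not $(n-1)$-separated. By Lemma 3, $Z^TU_1Z=\mathbb S^n$ for some $Z$. Put $U_0=U_1\cap U$. Then $H=Z^TU_0Z$ has codimension at most one in $\mathbb S^n$, so $\dim U_0\ge\binom{n+1}2-1>0$.

For $a\ne0$, we have $Ha\ne\mathbb R^n$ only if $H^\perp$ is spanned by $ab^T+ba^T$ for some $b\neq0$. This excludes at most two directions $a$. So some $y=Za$ has $\dim U_0y\ge n$.

By (F), $U_0y\subset Ux$. By symmetry, $U_0y\perp x$, whereas $Ux\not\perp x$. Hence $\dim Ux\ge n+1$, and

$$\dim U=\dim U_0+\dim Ux\ge\tbinom{n+1}2+n=n(n+3)/2.$$

This is a contradiction. $\square$

We need a version that is uniform in $p$ and lets $D$ depend on the data. Let $(\Theta_l)_{l=1}^r$ and $(\Theta_l')_{l=1}^r$ be orthonormal bases of $V$ and $V'$. Let $\gamma(X)$ be the Gram determinant of the $\Theta_l'X$, and let $\Pi_X^\perp$ project onto $(V'X)^\perp$. Define

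$$[\Delta,\Delta']_X=\gamma(X)\langle\Pi_X^\perp\Delta X,\Delta'X\rangle.$$

Then $[\Delta,\Delta]_X$ is the Gram determinant of $\Delta X,\Theta_1'X,\dots,\Theta_r'X$. For a probability measure $\mu$ on $\mathbb R^r$, put

$$T_l=\operatorname{tr}X^T\Theta_lX-n\operatorname{tr}\Theta_l,\qquad g_\mu(t)=\frac{\int ue^{-\langle u,t\rangle/2}d\mu}{\int e^{-\langle u,t\rangle/2}d\mu}.$$

**Proposition 2.** *Let $r<n(n+3)/2$, and let $X$ be standard Gaussian. Suppose $\mu$ is supported in $\{|u|\le R\}$ and has covariance $\succeq\lambda_0I$, where $\lambda_0>0$. For every affine map $D(u)=D_0+\sum_lu_lD_l$ with values in $V'^\perp$,*

$$\mathbb E\,[D(g_\mu(T)),D(g_\mu(T))]_X\ge c\sum_{l=0}^r\|D_l\|^2,$$

*where $c>0$ depends only on $n,r,R,\lambda_0$.*

*Proof.* Suppose the left side tends to zero along a sequence indexed by $j$, with $\sum_l\|D_l\|^2=1$. The dimension $p$ may vary with $j$. We pass to subsequences freely.

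**(i) A limit model.** The matrices $\Theta_l,\Theta_l',D_l$ span a space of dimension at most $3r+1$. Identify it isometrically with a fixed Euclidean space $W$, and write $w^{(j)}$ for the matrix representing $w\in W$. We may assume that $\Theta_l,\Theta_l',D_l$ converge in $W$ and that $\mu$ converges weakly. We keep the same names for the limits. The functions $g_\mu$ converge locally uniformly to an analytic function $g$. Its derivative is $-1/2$ times a tilted covariance matrix, so it is invertible.

Let $(w_a)$ be an orthonormal basis of $W$. Rotate $\mathbb R^p$ so that $\sum_a(w_a^{(j)})^2$ is diagonal with decreasing entries, and regard all matrices as operators on $\ell^2$. The $N$th entry is at most $\dim W/N$. So a diagonal argument gives Hilbert–Schmidt operators $\tilde w$, linear in $w$, such that $w^{(j)}\to\tilde w$ in operator norm. The remainders tend weakly to zero, and

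$$\|w^{(j)}-\tilde w\|^2\to B(w):=|w|^2-\|\tilde w\|^2.$$

Thus $B$ is a nonnegative quadratic form.

Realize $X$ as an infinite standard Gaussian array with $n$ columns. Let $Q[A]$ denote the centered form $\operatorname{tr}X^TAX-n\operatorname{tr}A$, extended to Hilbert–Schmidt $A$ by $L^2$ continuity. The variable $Q[w^{(j)}-\tilde w]$ is a sum of independent centered chi-squares with uniformly small weights. Any finite set of rows of $X$ contributes $o(1)$ to it. Hence, jointly with $X$ and jointly in $w$,

$$Q[w^{(j)}]\Rightarrow q(w):=Q[\tilde w]+\zeta(w).$$

Here $\zeta$ is a centered Gaussian linear form, independent of $X$, with variance $2nB(w)$. Also $(w^{(j)})^2\to\tilde w^2$ in Hilbert–Schmidt norm, so in $L^2$,

$$|w^{(j)}X|^2=n|w|^2+Q[(w^{(j)})^2]\to\Gamma(w):=|\tilde wX|^2+nB(w).$$

Put $T=(q(\Theta_l))_{l=1}^r$. By Fatou's lemma, almost surely

$$D(g(T)),\Theta_1',\dots,\Theta_r'\ \text{ are linearly dependent modulo }\ker\Gamma.\tag{6}$$

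**(ii) Reduction to finite rank.** Let $W_f=\{w\in\ker B:\operatorname{rank}\tilde w<\infty\}$. Let $F$ be the sum of the ranges of these operators, and let $Z=\Pi_FX\in F^n$. The space $F$ has finite dimension, and we identify $w\in W_f$ with $\tilde w$. We claim that almost surely

$$\{w\in\ker B:\Pi_F^\perp\tilde wX=0\}=W_f.\tag{7}$$

On a complement of $W_f$ in $\ker B$, every nonzero $w$ gives an operator $\Pi_F^\perp\tilde w$ of infinite rank. By (F), evaluation at some vector is injective on these operators. We may take that vector supported on finitely many coordinates. Condition on all other coordinates of the first column of $X$. The Gram determinant of the evaluations is then a polynomial with nonzero top-degree part, so it is almost surely nonzero. This proves (7).

Consequently $\ker\Gamma=N_Z:=\{w\in W_f:wZ=0\}$ almost surely.

Rotate $\mathbb R^r$ so that $\Theta_1,\dots,\Theta_m$ span $V\cap W_f$. Then

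$$T=t^0+\Big(\sum_{i=1}^na(z_i),\,T_\infty\Big),\qquad a(z)=(z^T\tilde\Theta_lz)_{l\le m},$$

where $t^0$ is constant and $z_i$ are the columns of $Z$. By (7), the gradients of the coordinates of $(Z,T_\infty)$ with respect to the underlying Gaussian variables are almost surely linearly independent. The Bouleau–Hirsch criterion [16, Theorem 2.1.2] says that a vector with components in $\mathbb D^{1,2}$ and this property has a density.

The space $N_Z$ is the kernel of a linear map with entries polynomial in $Z$. So (6) is the vanishing of an analytic function of $(Z,T_\infty)$. It therefore holds for all values of $Z$ and $T_\infty$.

**(iii) Scaling the columns.** By Lemma 3, $V'\cap N_Z=0$ for almost every $Z=[x,Y]$. Rescaling the columns by nonzero factors does not change $N_Z$. Rescale $x$ by $\beta$, and let the factor on $Y$ tend to zero. For almost every $[x,Y]$, we obtain

$$D\big(g(t^0+(\beta^2a(x),t))\big)\in V'+N_{[x,Y]}\qquad\text{for all }\beta,t.\tag{8}$$

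Suppose $n\ge2$. Subtract an element of $V'$ to bring the left side into $W_f$, and apply Lemma 4 to $U=V'\cap W_f$. For almost every $x$, the left side lies in $V'$. It also lies in $V'^\perp$, so it is zero.

Differentiate in $\beta^2$ and $t$ at zero. The vectors $(a(x),0)$ and $(0,t)$ span $\mathbb R^r$, and $g'(t^0)$ is invertible. Hence $D_1=\dots=D_r=0$, and then $D_0=0$. This contradicts the normalization.

Suppose $n=1$, so that $r=1$. The argument of $g$ in (8) sweeps out an interval, so $D(u)\in V'+N_x$ for every $u$ and almost every $x$. If $D(u)\ne0$, then $(V'+\mathbb RD(u))\cap W_f$ is not $1$-separated. Its dimension is at most two, which contradicts Lemma 3. $\square$

**Remark 4.** The least $m$ for which $U$ is $m$-separated is its generic completion rank [17]. The triangular number in Lemma 3 is familiar from the Barvinok–Pataki bound [18, 19], and we do not claim that lemma as new. Lemma 4 handles a direction $D$ that depends on one of the samples.

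## 5 A sparse extension

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. The next result says that no choice of loadings can hide an error in the affine space.

**Proposition 3.** *Fix $n,r,\tau,\kappa$ and $\lambda_0>0$. There are $c,\Lambda>0$, independent of $p$, with the following property. Let $G,G'$ be admissible with $\lambda\ge\lambda_0$, and let $\mathcal A'$ be the affine hull of $G'$. If $\lambda\ge\Lambda$ or $r<n(n+3)/2$, then*

$$h^2(P_G,P_{G'})\ge c\min\{1,\rho^2(G,\mathcal A')\}.$$

*Proof.* Congruence by $\Theta_0^{-1/2}$ preserves $h$ and changes Frobenius norms by a factor of at most $\tau$. After changing constants, we may assume $\Theta_0=I$.

Write $\Omega(u)=I+\sum_lu_l\Theta_l$, and let $D(u)=\Pi_{V'}^\perp(\Omega(u)-\Theta_0')$. Then $\rho^2\asymp\|D_0\|^2+\lambda\sum_{l\ge1}\|D_l\|^2$. Let $g$ be a $C$-Lipschitz function with values in $\{|u|^2\le\kappa r\lambda\}$, and put

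$$f=\gamma(X)\,\Pi_X^\perp D(g(T))X.$$

By Cramer's rule, $f$ is a linear combination of $D(g)X$ and the $\Theta_l'X$. The coefficients are polynomials in their inner products, and $f$ is linear in $D(g)$.

For matrices $w,w'$ of unit norm, $|wX|$ and $|ww'X|$ have bounded moments under (A1). The map $X\mapsto wX$ has Hilbert–Schmidt norm $\sqrt n$. So $|f|$ and $\|\nabla f\|$ have $L^4$ norms at most $C\rho$ under every $P_\Omega$ satisfying (A1). Lemma 1 gives

$$\mathbb E_{G'}\phi_f=0,\qquad\mathbb E_G\phi_f^2+\mathbb E_{G'}\phi_f^2\le C(\rho^2+\rho^4),\qquad\mathbb E_G\phi_f=\mathbb E_G[D(u),D(g(T))]_X.$$

By the Cauchy–Schwarz inequality,

$$(\mathbb E_G\phi_f)^2\le2h^2(\mathbb E_G\phi_f^2+\mathbb E_{G'}\phi_f^2).$$

It therefore suffices to choose $g$ so that $\mathbb E_G\phi_f\ge c\rho^2$.

*Case 1: $\lambda\ge\Lambda$.* Let $m(u)=\mathbb E_{\Omega(u)}T$. With $\Omega=\Omega(u)$ and $\bar\Omega=\Omega(\bar u)$ in the support of $G$,

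$$\langle m(u)-m(\bar u),\bar u-u\rangle=n\operatorname{tr}\{\Omega^{-1}(\bar\Omega-\Omega)\bar\Omega^{-1}(\bar\Omega-\Omega)\}\ge\tau^{-2}|u-\bar u|^2.$$

So $m^{-1}$ is Lipschitz. Extend it to $\mathbb R^r$ by Kirszbraun's theorem, and project its values onto the ball, to obtain $g$. Then $\mathbb E_G|g(T)-u|^2\le C$.

For large $\Lambda$, (3) lets us apply Lemma 2 to $V'$ and the first column of $X$. Further columns only increase Gram determinants. Thus $\mathbb E_G[D(u),D(u)]_X\ge c\rho^2$. Replacing the second $D(u)$ by $D(g(T))$ costs at most $C\rho^2/\sqrt\lambda$. These constants do not depend on $\Lambda$, so a large $\Lambda$ settles this case.

*Case 2: $\lambda<\Lambda$ and $r<n(n+3)/2$.* We have

$$\frac{dP_{\Omega(u)}}{dP_I}=b(u)e^{-\langle u,T\rangle/2},\qquad b(u)=\{\det\Omega(u)\,e^{-\operatorname{tr}(\Omega(u)-I)}\}^{n/2}\in[e^{-C|u|^2},1].$$

Let $\mu$ be proportional to $b\,dG$, and take $g=g_\mu$. This measure has bounded support and covariance bounded below. The function $g$ is $C$-Lipschitz, and $g(T)$ is the posterior mean of $u$. Conditioning on $X$ gives

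$$\mathbb E_G\phi_f=\mathbb E_G[D(g(T)),D(g(T))]_X.$$

Since $u$ is centered under $G$, Jensen's inequality gives $dP_G/dP_I\ge c$. Proposition 2 completes the proof. $\square$

**Theorem 5.1.** *Fix $r,\tau,\kappa$ and $\lambda_0>0$. There are constants $C_0,C$, depending only on these, with the following property. Put $L=s\log(ep^2/s)$. Suppose $\lambda\ge\lambda_0$, $nK\ge C_0s\log p$, and*

$$r<n(n+3)/2\qquad\text{or}\qquad\lambda\ge C_0.$$

*Then there is an estimator such that, whenever $G$ is admissible and $s$-sparse, with probability at least $1-e^{-L}$,*

$$\rho^2(G,\hat{\mathcal A})\le\frac{CL}{nK},\qquad\|\Pi_{\hat V}-\Pi_V\|^2\le\frac{CL}{nK\lambda}.$$

*Proof.* Let $n_0=1$ if $\lambda\ge C_0$. Otherwise let $n_0$ be the least integer with $r<n_0(n_0+3)/2$. Split each layer into $\lfloor n/n_0\rfloor$ layers of size $n_0$, which does not change $G$. We may thus assume $n=n_0$ and $K\ge cC_0s\log p$. Put $\delta^2=L/K$, which is small when $C_0$ is large.

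**(i) Tests.** Let $\mathcal P,\mathcal Q$ be convex sets of densities at Hellinger distance at least $h$. Consider

$$\mathbb E_P(\phi+\phi^2)+\mathbb E_Q(-\phi+\phi^2),\qquad|\phi|\le\tfrac12.$$

For fixed $P,Q$, its minimum is $-\frac14\int(dP-dQ)^2/(dP+dQ)\le-h^2/4$. The expression is affine in $(P,Q)$. It is convex and lower semicontinuous in $\phi$ on a weakly compact set. Sion's minimax theorem gives one $\phi$ for which the suprema $a,b$ of the two terms satisfy $a+b\le-h^2/4$.

Compare $\sum_k\phi(X^k)$ with $K(a-b)/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, this test errs with probability at most $e^{-Kh^2/8}$ whenever the *average* law of the layers belongs to $\mathcal P$ or to $\mathcal Q$.

**(ii) Hypotheses.** For $z\in\mathbb S^p$, define a metric on $r$-dimensional affine spaces by

$$d_z(\mathcal A,\mathcal A')=\|\Pi_{\mathcal A}z-\Pi_{\mathcal A'}z\|+\sqrt\lambda\,\|\Pi_V-\Pi_{V'}\|.$$

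For $\Omega\in\mathcal A$, we have $\Omega-\Pi_{\mathcal A'}\Omega=\Pi_{\mathcal A}z-\Pi_{\mathcal A'}z+(\Pi_V-\Pi_{V'})(\Omega-z)$. Suppose $G$ is admissible on $\mathcal A$, with mean within $C\sqrt\lambda$ of $z$. This identity and (2) give

$$c\,d_z(\mathcal A,\mathcal A')\le\rho(G,\mathcal A')\le\sup_{\Omega\in\operatorname{supp}G}\operatorname{dist}(\Omega,\mathcal A')\le C\,d_z(\mathcal A,\mathcal A').\tag{9}$$

For each support $S$ of size at most $s$, take a maximal $\sqrt\lambda$-separated set of centers $z$ among the symmetric matrices supported on $S$ with $\|z\|\le\tau\sqrt p$. Say that an admissible $G$ *belongs to* $(S,z)$ if its matrices are supported on $S$ and its mean is within $\sqrt\lambda$ of $z$. Among the affine hulls of these measures, take a maximal $\delta$-separated family for $d_z$.

This defines hypotheses $\theta=(S,z,\mathcal A_\theta)$. Let $\mathcal M_\theta$ be the convex hull of the measures that belong to $(S,z)$ and whose affine hulls are within $\delta$ of $\mathcal A_\theta$. The true $G$ is one of the measures generating some $\mathcal M_{\theta^*}$. Put

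$$d(\theta,\theta')=\max\{d_z(\mathcal A_\theta,\mathcal A_{\theta'}),\ d_{z'}(\mathcal A_\theta,\mathcal A_{\theta'})\}.$$

Project a member of $\mathcal M_\theta$ onto $\mathcal A_\theta$. By (9), each matrix moves by at most $C\delta$. So the mixture law moves by at most $C\delta$ in Hellinger distance. Covariance is concave in the measure, so the projected measure is admissible with parameters $2\tau$, $\lambda/2$ and a larger constant $\kappa$.

Apply Proposition 3 and (9) to the projected measures, in both orders. For a large constant $C_1$, the mixture laws from $\mathcal M_\theta$ and $\mathcal M_{\theta'}$ are then at distance at least $c\min\{1,d(\theta,\theta')\}$ whenever $d(\theta,\theta')\ge C_1\delta$. We run the test from (i) on every such pair. We output $\mathcal A_\theta$ for any $\theta$ that loses no test, or an arbitrary space if there is none.

**(iii) Counting.** There are at most $e^L$ supports. The $m\times m$ matrices of rank at most $2r$ in a unit Frobenius ball have $\epsilon$-covering number at most $(C/\epsilon)^{Crm}$ [20, Lemma 3.1]. So, for fixed $(S',z')$, a $d_{z'}$-ball of radius $R\ge\delta$ contains at most $(CR/\delta)^{Cs}$ hypotheses.

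If $d(\theta^*,\theta')\le1$, then $z'$ is within $C\sqrt\lambda$ of $\mathcal A_{\theta^*}$. For each support, there are at most $C^sp^{r/2}$ such centers. Since $L\ge s\ge p$,

$$\#\{\theta':d(\theta^*,\theta')\le R\}\le e^{CL}(R/\delta)^{Cs},\qquad\delta\le R\le1.$$

Similarly, the total number of hypotheses is at most $e^{CL}(p/\delta)^{Cs}$. The probability that $\theta^*$ loses some test is therefore at most

$$\sum_{j\ge0}\exp\{CL+Cs\log(2^{j+1}C_1)-cC_1^24^jL\}+\exp\{CL+Cs\log(p/\delta)-cK\}.$$

This is at most $e^{-L}$ if we choose first $C_1$ and then $C_0$ large. Here we use $s\log(1/\delta)\le\sqrt{sK}$.

If $\theta^*$ loses no test, the selected hypothesis is within $C_1\delta$ of it. Then (9) gives $\rho\le C\delta$, and (2) gives the bound for $\hat V$. $\square$

**Remark 5.** Selection by tests between convex sets is due to Le Cam and Birgé; see [21]. Convexity is what keeps the $Kr$ loadings out of the count. The estimator takes exponential time. Its constants are not explicit in the case that uses Proposition 2.

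## 6 Lower bounds

In this section, infima range over all estimators. Suprema range over layers whose empirical measure is admissible and $s$-sparse.

**Theorem 6.1.** *There are $c,p_0>0$, depending only on $\tau$, with the following property. Put $L_r=rs+s\log(ep^2/s)$. Suppose*

$$\kappa\ge4,\quad p\ge\max(p_0,r),\quad s\ge2p,\quad K\ge2r,\quad r\lambda\le cp,\quad nK\min(1,\lambda)\ge L_r.$$

*Then*

$$\inf\sup\ \mathbb P\Big\{\|\Pi_{\hat V}-\Pi_V\|^2\ge\frac{cL_r}{nK\lambda}\Big\}\ge\frac12.$$

*This remains true if the intercept and the loadings in (1) are revealed.*

*Proof.* Take $\Theta_0=I$. Let $\Theta_1,\dots,\Theta_r$ be normalized identity matrices on disjoint diagonal blocks of size $\lfloor p/r\rfloor$.

Take $r$ nonconstant columns of a Walsh–Hadamard matrix of order at most $2r$. Use their rows, multiplied by $\sqrt{2\lambda}$, as loadings. Repeat the full set of rows as often as possible, and give zero loadings to the remaining layers. The loadings are centered, with covariance between $\lambda I$ and $2\lambda I$.

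Replace $\Theta_l$ by $\Theta_l+\epsilon B_l$, where the $B_l$ have zero diagonal and $\sum_l\|B_l\|^2=1$. Take $\epsilon^2=c'L_r/(nK\lambda)$ with $c'$ small. Put $m=\lceil s/32\rceil$. We use two packings of the maps $B=(B_1,\dots,B_r)$, each with constant separation.

1. Fix $m$ off-diagonal pairs, and let $B$ be a normalized $m\times r$ sign matrix. At least half of these matrices have operator norm at most $C/\sqrt r$. Greedy selection among them gives a packing of log-cardinality at least $crs$.

2. Let $B_l=0$ for $l\ge2$, and let $B_1$ be the normalized indicator of $m$ off-diagonal pairs. The constant-weight Varshamov–Gilbert bound [22, Lemma 4.10] gives log-cardinality at least $cs\log(ep^2/s)$.

Use the larger packing. Each layer is perturbed by at most $C\sqrt\lambda\,\epsilon\le C\sqrt{c'}$ in Frobenius norm. So all the models are admissible and $s$-sparse. Their projectors are separated by $c\epsilon$, and their pairwise Kullback–Leibler divergences are at most $CnK\lambda\epsilon^2=Cc'L_r$. Fano's inequality proves the claim. $\square$

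By (2), this gives a lower bound of order $L_r/(nK)$ for $\rho^2$. It matches Theorem 5.1 for fixed $r$. With $s=p^2$, it matches Theorem 3.1 for $\mathcal L=\mathbb S^p$, including the dependence on $r$.

**Theorem 6.2.** *Fix $n$, $r\ge n(n+3)/2$, $p>r$, $s\ge3p$, $\kappa\ge8$ and $0<\lambda\le(1-1/\tau)^2/\{8(r+2)\}$. For every $M>0$,*

$$\liminf_{K\to\infty}\ \inf\sup\ \mathbb P\{\|\Pi_{\hat V}-\Pi_V\|^2\ge M/K\}\ge\frac12.$$

*Proof.* The traceless matrices on the first $n+1$ coordinates form a space of dimension $n(n+3)/2$. Enlarge it to an $r$-dimensional space $V$ by adding diagonal entries on further coordinates. Let $J$ be the normalized identity on the first block. Put

$$\Omega_\epsilon(u)=I+\sum_lu_l\Theta_l+\epsilon u_1J.$$

Let $\nu$ be uniform on $\{|u|^2\le2(r+2)\lambda\}$, so that its covariance is $2\lambda I$.

The first block of $XX^T$ is positive semidefinite and singular. Its trace is therefore $-(n+1)$ times the least eigenvalue of its traceless part. Thus $\operatorname{tr}X^TJX$ is a function of $T=\Pi_V(XX^T)$. It follows that the score $\dot\ell$ of $\int P_{\Omega_\epsilon(u)}d\nu$ at $\epsilon=0$ is a function of $T$.

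Under $\epsilon=0$, consider the functions $\mathbb E[\psi(u)\mid X]$ with $\psi$ bounded and centered. They are dense among the centered square-integrable functions of $T$. Indeed, such a function orthogonal to all of them has mean zero under $P_{\Omega_0(u)}$ for almost every $u$ in the ball. It then vanishes by uniqueness of Laplace transforms.

Given $\eta>0$, choose $\psi$ with $\|\dot\ell-\mathbb E[\psi\mid X]\|_{L^2}\le\eta$, and put

$$P_\epsilon=\int P_{\Omega_\epsilon(u)}\,(1-\epsilon\psi(u))\,d\nu.$$

The joint law of $(u,X)$ is differentiable in quadratic mean. Marginalization preserves this property and replaces the score by its conditional expectation [23, Section 25.5]. Hence $h^2(P_\epsilon,P_0)\le\epsilon^2(\eta^2+o(1))/4$.

Take $\epsilon^2=4M/K$. The total variation distance between $P_\epsilon^{\otimes K}$ and $P_0^{\otimes K}$ is at most $\sqrt M\eta+o(1)$. The two projectors have squared distance $2\epsilon^2/(1+\epsilon^2)$, which exceeds $4M/K$ for large $K$.

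Under either mixture, the sampled layers have an admissible, $s$-sparse empirical measure with probability tending to one. The two-point bound now gives $(1-\sqrt M\eta)/2$. Let $\eta\to0$. $\square$

**Remark 6.** For fixed $n$ and $r$, Theorems 5.1 and 6.2 show that the rate $1/K$ is attainable at every fixed signal level if and only if $r<n(n+3)/2$. With $n=1,2,3,4$ samples per layer, the largest such ranks are $1,4,8,13$. A sufficiently strong signal removes this restriction.

## 7 Next

The following questions are not settled here.

- Can the sparse rate be attained in polynomial time when $K\ll p^2$ and the support is unknown?
- Can the condition $n\lambda\gtrsim r$ in Theorem 3.1 be weakened to $n\lambda\gtrsim1$?
- What is the exact rate in the setting of Theorem 6.2?
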